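# Cores of High Mutual Trust in One Pass Clusterings of Networks with Independent Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

DuBois, Golbeck and Srinivasan cluster a network in one pass by keeping each edge independently with a given probability and returning the connected components. Their guarantee is relative to an optimal clustering. It does not say whether vertices placed together trust each other, where trust is the probability of being connected. We prove an absolute guarantee for every finite undirected network with independent edges. For each $0<\lambda\le 1$, the sampled clusters contain cores, at most one per cluster, in which all pairwise trusts exceed $1-\lambda$. Every vertex lies in a core with probability at least $\lambda^2/(140\ln(e/\lambda))$. Consequently, if a sample has $k$ clusters on average, then there are $O(k)$ fixed centers such that every vertex has trust above $0.99$ in one of them. The proof rests on a second-order form of the Kozma–Nitzan gluing inequality. For the original objective, we show that the best clustering of such a network on $n$ vertices has expected benefit $n^{1-o(1)}$, but not always $\Omega(n)$. These guarantees fail for arbitrary distributions on clusterings.

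## 1 Introduction

A clustering of a network is useful only if the vertices it groups together have something in common. In a social network, what they should share is often trust. DuBois, Golbeck and Srinivasan [1] treat the direct trust on an edge as the probability that the edge is present. The inferred trust between two users is then the probability that a path joins them. One can estimate all of these probabilities and cluster the users accordingly, but this is expensive on large networks.

The same authors later proposed skipping the estimation [2]. Their algorithm samples the random graph once and outputs its components. They score a clustering by its expected distance from a fresh sample, and show that the output is within a factor of three of optimal in expectation. The argument treats the distribution on clusterings as a black box. As they point out, it says nothing when the optimal cost is itself large.

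This leaves a basic question: **must the members of a sampled cluster trust each other?** The algorithm never computes a trust value, and a cluster might be an accident of one sample. For a black box this can happen. All clusters may be large while no two elements are likely to be together. In this paper we show that a network with independent edges cannot behave this way. Our results hold for every finite undirected graph and all edge probabilities.

- The vertices can be ordered so that each one, with probability at least $c(\lambda)=\lambda^2/(140\ln(e/\lambda))$, shares its cluster with no earlier vertex in which its trust is at most $1-\lambda$. For orderings, this is optimal up to a factor $O(\ln(e/\lambda))$ (Theorem 1).
- The sampled clusters therefore have cores of pairwise trust above $1-\lambda$, covering an expected $c(\lambda)$ fraction of the vertices. A core may be a single vertex, so this is informative when clusters are large. If a sample has $k$ clusters on average, then some fixed set of at most $k/c(\lambda)$ centers gives every vertex trust above $1-\lambda$ in a center (Corollary 5).
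- Under the distance of [2], every network on $n$ vertices has a clustering whose expected cost is at most $n-n^{1-O(1/\log\log n)}$. On some trees the optimal cost is $(1-o(1))n$, so the 3-approximation is empty while the guarantees above still apply (Theorem 6).

In Section 3.1 we state the ordering theorem and reduce it to a percolation inequality. Sections 3.2 and 3.3 prove that inequality. In Section 4 we derive the consequences for trust clustering.

## 2 Related Work

We first review clustering by connection probability, and then the percolation results that we build on.

DuBois et al. [1] turn inferred trust into a metric and apply metric clustering algorithms. Ceccarello et al. [3] and Han [4] choose $k$ centers to maximize the minimum or average probability that a vertex is connected to its center. Like [2], these works compare an algorithm with an optimum. We give a lower bound on the optimum itself, once the number of centers is a sufficiently large constant multiple of the expected number of components.

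Percolation theory shows in many settings that distinct large components cannot be intermingled. Examples are the uniqueness theorem of Aizenman, Kesten and Newman [5] on lattices and that of Alon, Benjamini and Stacey [6] on expanders. These theorems use symmetry or expansion, and we assume neither. Our ordering theorem also has a deterministic analogue. If every two terminals of a graph can be separated by a cut of capacity $r$, then a leaf of the Gomory–Hu tree [7] can be separated from all the other terminals by one such cut. That argument does not apply here, because a disconnection probability may be spread over many cuts.

Our main tool grows out of a conjecture of Kozma and Nitzan [8]. In its joint form it says that, for a vertex $v$ and vertex sets $A,T$,
$$\Pr[v\leftrightarrow A,\ v\leftrightarrow T]\ \ge\ \Pr[v\leftrightarrow A]\,\min_{u\in A}\Pr[u\leftrightarrow T].$$
This *gluing inequality* was established in 2026. It follows from the formalized proof reported by Leder [9]. Further proofs and expositions appear in [10–14], and [10] describes extensions made public by Bou-Rabee.

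If every vertex of $A$ misses $T$ with probability at most $\delta$, gluing gives $\Pr[v\leftrightarrow A,\ v\nleftrightarrow T]\le\delta$. This is vacuous when $v$ also misses $T$ with probability at most $\delta$, which is the case we need. In that case our Theorem 2 gives $O(\delta^2\lambda^{-2}\log(1/\delta))$, provided each vertex of $A$ is disconnected from $v$ with probability at least $\lambda\ge4\delta$. We know of no earlier bound of this order that is independent of $|A|$.

Section 3.2 follows the resampling argument of OpenAI [10, Section 2], whose method goes back to van den Berg, Häggström and Kahn [15]. Our addition there is an increasing weight. Section 3.3 follows conditional probabilities along a search, a standard device that is also combined with the inequalities of [15] in [11]. The weight $e^{-h|K|}$ is the ghost field used by Aizenman and Barsky [16].

## 3 The Algorithm

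We analyze the algorithm of [2] without changing it: sample each edge once and output the connected components.

The analysis looks at vertices whose component is unusually small. Suppose the component of $v$ is as small as it gets in a $\delta$ fraction of samples. Suppose it also contains a vertex $u$ for which this size is at least as unusual. If $u$ and $v$ are often in different components, then two separate accidents should have occurred, which has probability about $\delta^2$. Thus an unusually small component should contain such a vertex $u$ only when $v$ trusts it. The difficulty is to prove this for all candidates $u$ at once, without a union bound.

### 3.1 Definitions and Formal Analysis

We use the following terms.

- A *network* is an undirected graph on a set $V$ of $n$ vertices, with a probability $p_e$ on each edge. A *sample* keeps each edge independently with its probability.
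- $K_v$ is the vertex set of the component of $v$ in the sample, and $K_S=\bigcup_{v\in S}K_v$. We write $v\leftrightarrow S$ if $K_v$ meets $S$. For $W$ disjoint from $S$, we define $K_S^W$ in the same way after deleting the vertices of $W$.
- The *trust* between $u$ and $v$ is $\tau(u,v)=\Pr[u\leftrightarrow v]$. They are *$\lambda$-far* if $\tau(u,v)\le1-\lambda$. A set is *$\lambda$-tight* if no two of its vertices are $\lambda$-far.
- Given an ordering of $V$ and a value $\lambda$, a vertex $v$ is *anchored* in a sample if $K_v$ contains no earlier vertex that is $\lambda$-far from $v$.

We write $E[\xi;\mathcal E]$ for $E[\xi\mathbf 1_{\mathcal E}]$. Functions of sets are increasing or decreasing with respect to inclusion, in the weak sense. We take $0\ln0=0$.

**Theorem 1.** *For every network and every $0<\lambda\le1$, there is an ordering of the vertices in which each vertex is anchored with probability at least*
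$$c(\lambda)=\frac{\lambda^2}{140\ln(e/\lambda)}.$$

Call $s:2^V\to[0,1]$ a *smallness function* if $s(\emptyset)=1$ and $s(B\cup C)\le s(B)s(C)$ for disjoint $B,C$. Such a function is decreasing. Examples are $e^{-h|K|}$ for $h>0$, and the indicator that $K$ misses a target set $T$.

**Theorem 2.** *Fix a network and a smallness function $s$, and put $\delta_u=E[s(K_u)]$. Let $0<\delta<\lambda/2$. Let $v$ be a vertex, and let $A$ be a set of vertices $u$ that are $\lambda$-far from $v$ and satisfy $\delta_u\le\delta$. Then*
$$E[s(K_v);\,v\leftrightarrow A]\ \le\ \frac{8\delta}{\lambda(\lambda-2\delta)}\ \delta_v\ln\frac1{\delta_v}.$$

*Proof of Theorem 1 from Theorem 2.* Put $\ell=\ln(e/\lambda)\ge1$ and $\delta=\lambda^2/(64\ell)$. For each $v$, the function $h\mapsto E[e^{-h|K_v|}]$ decreases continuously from 1 to 0. Let $h_v$ be the point where it equals $\delta$. Order the vertices by increasing $h_v$, breaking ties arbitrarily.

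Fix $v$. Take $s(K)=e^{-h_v|K|}$, and let $A$ be the set of earlier vertices that are $\lambda$-far from $v$. Then $\delta_v=\delta$, and $\delta_u\le\delta$ for $u\in A$ because $h_u\le h_v$. We have $\lambda-2\delta\ge31\lambda/32$ and
$$\ln(1/\delta)=\ln64+2(\ell-1)+\ln\ell\le\ell\ln64 .$$
Theorem 2 gives $E[s(K_v);v\leftrightarrow A]\le\frac{4\ln 64}{31}\delta<0.54\,\delta$. Therefore
$$\Pr[v\text{ is anchored}]\ge E[s(K_v);\,v\nleftrightarrow A]\ge0.46\,\delta\ge c(\lambda).\qquad\blacksquare$$

A cycle shows that the exponent of $\lambda$ is tight. Let $\lambda\le1/2$, and let each edge of an $n$-cycle be absent with probability $2\lambda$. Two vertices are disconnected when both arcs between them are broken. This has probability at least $2\lambda(1-(1-2\lambda)^{n/2})$, which is at least $\lambda$ for large $n$. So all pairs are $\lambda$-far. The last vertex of any ordering is then anchored only when it is isolated, which has probability $4\lambda^2$.

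### 3.2 Weighted Gluing

In this subsection all $p_e$ are less than 1. We use two standard facts.

- *Harris's inequality* [17]. Increasing functions of independent edges have nonnegative covariance.
- *The Markov property.* The event $K_S^B=W$ depends only on edges with an endpoint in $W$. Conditioned on it, the remaining edges are independent with their original probabilities.

For $q\equiv1$, the next lemma restates the resampling argument of [10, Section 2]. We give the whole proof, since the weight $q$ enters in the middle of it.

**Lemma 3.** *Let $S\subseteq V$, $x\notin S$ and $S'=S\cup\{x\}$. Let $f$ be an increasing real function on subsets of $V\setminus S$ with $E[f(K_x);x\nleftrightarrow S]=0$. Then there is an increasing function $g\ge0$ on subsets of $V\setminus S'$ such that, for every vertex $y$ and every increasing $q\ge0$,*
$$E[(qf)(K_y);\,y\leftrightarrow x,\ y\nleftrightarrow S]\ \ge\ E[(qg)(K_y);\,y\nleftrightarrow S'].\tag{1}$$
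*Equality holds when $q\equiv1$.*

*Proof.* Let $\mathcal C$ be the family of sets that contain $x$ and miss $S$, and let $\phi$ be an increasing function on $\mathcal C$. For $W\supseteq S$ with $x\notin W$, and for $C\in\mathcal C$, define
$$m(W)=E[\phi(K_x^W)],\qquad (\Pi\phi)(C)=E[m(K_S^C)].$$
Then $m$ is decreasing, so $\Pi\phi$ is increasing. For $B$ disjoint from $S'$, write $W_B=K_S^B$ and define
$$\Gamma_\phi(B)=E\big[\phi(K_x^{W_B})-\phi(K_x^B);\ x\notin W_B\big],$$
with all sets computed in the same sample.

If $x\notin W_B$, then $K_x^B$ misses $W_B$, so $K_x^B\subseteq K_x^{W_B}$. The integrand is thus nonnegative. Enlarging $B$ shrinks $W_B$ and $K_x^B$, and so it enlarges both $K_x^{W_B}$ and the event $x\notin W_B$. Hence $\Gamma_\phi$ is nonnegative and increasing. By the Markov property, replacing $\phi(K_x^{W_B})$ with $m(W_B)$ does not change $\Gamma_\phi(B)$.

Let $\xi=\phi(K_x)-m(K_S)$ when $x\nleftrightarrow S$, and let $\xi=0$ otherwise. For $C\in\mathcal C$ and $B$ disjoint from $S'$, the Markov property gives
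$$E[\xi\mid K_S]=0,\qquad E[\xi\mid K_x=C]=(\phi-\Pi\phi)(C),\qquad E[\xi\mid K_y=B]=-\Gamma_\phi(B).\tag{2}$$
Condition on $K_S=W$, where $x,y\notin W$. Both $\xi$ and $q(K_y)$ are increasing functions of the edges disjoint from $W$, and $\xi$ has mean zero. Harris's inequality gives $E[\xi\,q(K_y);y\nleftrightarrow S]\ge0$, with equality when $q\equiv1$. Splitting according to whether $y\leftrightarrow x$ and using (2), we get
$$E[(q\cdot(\phi-\Pi\phi))(K_y);\,y\leftrightarrow x,\ y\nleftrightarrow S]\ \ge\ E[(q\Gamma_\phi)(K_y);\,y\nleftrightarrow S'],\tag{3}$$
again with equality when $q\equiv1$.

The operator $\Pi$ is the transition operator of a Markov chain on $\mathcal C$. From any state, the chain moves to $\{x\}$ with probability at least $\prod_{e\ni x}(1-p_e)>0$. So the oscillation $\max\Pi^jf-\min\Pi^jf$ decays geometrically in $j$. The first two identities in (2) show that $E[\Pi^jf(K_x);x\nleftrightarrow S]=0$ for every $j$. Hence $\Pi^jf\to0$ uniformly. Each $\Gamma_{\Pi^jf}$ is bounded by the same oscillation, so $g=\sum_{j\ge0}\Gamma_{\Pi^jf}$ converges. Summing (3) over $\phi=\Pi^jf$ proves (1). $\blacksquare$

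Taking $y=x$ recovers a theorem of van den Berg, Häggström and Kahn [15]: *given $x\nleftrightarrow S$, increasing functions of $K_x$ have nonnegative covariance.* We call this conditional association.

The next lemma is a gluing inequality with an avoided set and a weight. We claim no novelty for its case $q\equiv1$.

**Lemma 4.** *Let $S$ and $D$ be disjoint vertex sets. Let $f$ be increasing on subsets of $V\setminus S$, and suppose $E[f(K_u);u\nleftrightarrow S]\ge0$ for every $u\in D$. Then, for every vertex $y$ and every increasing $q\ge0$,*
$$E[(qf)(K_y);\,y\leftrightarrow D,\ y\nleftrightarrow S]\ge0 .$$

*Proof.* We use induction on $|D|$, the empty case being trivial. Choose $x\in D$ minimizing $E[f(K_x)\mid x\nleftrightarrow S]$. Subtracting this nonnegative minimum from $f$ preserves the hypothesis and cannot increase the expression to be bounded. So we may assume the minimum is zero.

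Take $S'$ and $g$ from Lemma 3, and put $D'=D\setminus\{x\}$. For $u\in D'$, the equality case of (1) gives
$$E[(f+g)(K_u);\,u\nleftrightarrow S']=E[f(K_u);\,u\nleftrightarrow S]\ge0 .$$
The induction hypothesis therefore applies to $S'$, $D'$ and $f+g$. Split according to whether $y\leftrightarrow x$, and use (1) and $qg\ge0$:
$$\begin{aligned}
E[(qf)(K_y);\,y\leftrightarrow D,\ y\nleftrightarrow S]
&\ge E[(qg)(K_y);\,y\nleftrightarrow S']+E[(qf)(K_y);\,y\leftrightarrow D',\ y\nleftrightarrow S']\\
&\ge E[(q\cdot(f+g))(K_y);\,y\leftrightarrow D',\ y\nleftrightarrow S']\ \ge\ 0.\qquad\blacksquare
\end{aligned}$$

### 3.3 Exploring a Component

We now prove Theorem 2. Set
$$\epsilon=\frac{2\delta}{\lambda},\qquad \kappa=\frac{\epsilon}{1-\epsilon},\qquad f=1-\frac s\epsilon=(1-s)-\frac s\kappa .$$
The function $f$ is increasing. Fix any ordering of $A$. When $K$ meets $A$, let $a(K)$ be the first vertex of $K\cap A$.

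We reveal $K_v$ by a search. Start with $S=\{v\}$. While some unqueried edge joins $S$ to a vertex $y\notin S$, query it, and add $y$ to $S$ if the edge is present. At the end, $S=K_v$. With expectations conditioned on the answers so far, define
$$Q=E[s(K_v)],\qquad M(u)=E[s(K_v);\,a(K_v)=u],\qquad \psi(u)=E[f(K_u);\,u\nleftrightarrow v]$$
for $u\in A$. These quantities are martingales along the search. Our potential is
$$\Phi=\sum_{u\in A}M(u)\max\{\psi(u),0\}.$$
We will show, without using the hypotheses on $A$, that its initial value satisfies
$$\Phi_{\rm start}\le2\kappa\,\delta_v\ln(1/\delta_v).\tag{4}$$

This implies the theorem. The hypotheses give $\psi(u)\ge\lambda-\delta/\epsilon=\lambda/2$ at the start, so $\Phi_{\rm start}\ge\frac\lambda2E[s(K_v);v\leftrightarrow A]$. Also $2\kappa=4\delta/(\lambda-2\delta)$.

For fixed $A$ and $\epsilon$, both sides of (4) are continuous in the edge probabilities. We may therefore assume that all $p_e<1$.

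**One query.** Suppose the next edge $e$ has probability $p$ and joins $S$ to $y$. Superscripts 0 and 1 denote values after $e$ is found absent or present, and a prime denotes the random next value. Put $\Delta=Q^0-Q^1\ge0$. If $Q^0=0$, then $Q$ and $\Phi$ vanish before and after the query, so assume $Q^0>0$.

Until (7), all components and expectations refer to the *residual network*, which consists of the unqueried edges other than $e$. In that network put $C=K_S$. Put $B=K_y$ if $y\nleftrightarrow S$, and $B=\emptyset$ otherwise. In the full sample, the component of $v$ is $C$ if $e$ is absent and $C\cup B$ if $e$ is present. Every other component of the full sample is a residual component.

For $W$ disjoint from $S$, define $q(W)=E[s(K_S^W)]$. This function is increasing, and $q(\emptyset)=Q^0$. Given a nonempty value of $B$, the Markov property shows that $s(C)$ has conditional mean $q(B)$. Since $s(C\cup B)\le s(C)s(B)$ and $s(\emptyset)=1$,
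$$\Delta\ \ge\ E[s(C)(1-s(B))]\ =\ E[q(B)(1-s(B))]\ \ge\ Q^0\,E[1-s(B)].\tag{5}$$

**The change in $\psi$.** Let $D=\{u\in A:\psi(u)>0\}$. This set is disjoint from $S$. For $u\in D$,
$$\psi^0(u)=E[f(K_u);\,u\nleftrightarrow S],\qquad \psi^0(u)-\psi^1(u)=E[f(B);\,u\in B].$$
The event $u\in B$ says that $y\in K_u$ and $u\nleftrightarrow S$. Conditional association gives $\psi^0(u)-\psi^1(u)\ge\gamma\,\psi^0(u)$, where $\gamma=\Pr[y\in K_u\mid u\nleftrightarrow S]$. Hence $0<\psi(u)\le(1-p\gamma)\psi^0(u)$, and so $\psi^0(u)>0$. Using this for the lower bound, and $f\le1-s$ with (5) for the upper bound, we obtain
$$0\le\psi^0(u)-\psi^1(u)\le\Delta/Q^0\qquad(u\in D).\tag{6}$$

**The change in $M$.** If $a(C\cup B)=u$ and $u\in C$, then also $a(C)=u$, and $s(C\cup B)\le s(C)$. So only outcomes with $u\in B$ can increase $M(u)$:
$$M^1(u)-M^0(u)\le\alpha(u):=E[s(C)s(B);\ a(C\cup B)=u,\ u\in B].$$
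These events are disjoint for different $u$. Therefore
$$\sum_{u\in D}\alpha(u)\le E[q(B)s(B);\,B\cap D\ne\emptyset].$$
Since $\psi^0(u)>0$ on $D$, Lemma 4 applies in the residual network. It gives $E[q(B)f(B);B\cap D\neq\emptyset]\ge0$. Substituting $f=(1-s)-s/\kappa$ and using (5),
$$\sum_{u\in D}\alpha(u)\ \le\ \kappa\,E[q(B)(1-s(B))]\ \le\ \kappa\Delta.\tag{7}$$

**The change in the potential.** Now average over the state of $e$. We have $\Phi=\sum_{u\in D}M(u)\psi(u)$ and $\Phi'\ge\sum_{u\in D}M'(u)\psi'(u)$. By the formula for the covariance of two functions of one edge, followed by (6) and (7),
$$\Phi-E[\Phi']\ \le\ p(1-p)\sum_{u\in D}\big(M^1(u)-M^0(u)\big)\big(\psi^0(u)-\psi^1(u)\big)\ \le\ \kappa\,p(1-p)\frac{\Delta^2}{Q^0}.$$
The function $z\ln z-z^2/(2Q^0)$ is convex on $[0,Q^0]$. Jensen's inequality therefore gives
$$E[Q'\ln Q']-Q\ln Q\ \ge\ p(1-p)\frac{\Delta^2}{2Q^0}.$$

Thus $\Phi+2\kappa\,Q\ln Q$ is a submartingale along the search, which has a bounded number of steps. At the end, $M(u)>0$ only if $u\in K_v$, and then $\psi(u)=0$. So at the end $\Phi=0$ and $Q\ln Q\le0$. It follows that $\Phi_{\rm start}+2\kappa\,\delta_v\ln\delta_v\le0$. This is (4), and Theorem 2 is proved. $\blacksquare$

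The logarithm in Theorem 2 is necessary. Join $v$ to each of the $N$ vertices of $A$ with probability $t/N$. Join each of those to a private target with probability $1-\delta$. Let $s$ indicate that no target is reached, and take $\lambda=1/2$ and $\delta\le1/8$. As $N\to\infty$, we have $\delta_v\to e^{-t(1-\delta)}$, and the left side of the inequality tends to $e^{-t(1-\delta)}(1-e^{-t\delta})$. This has order $\delta\,\delta_v\ln(1/\delta_v)$ whenever $t\delta\le1$.

## 4 Trust Inference Application

We now apply Theorem 1 to the output of the one pass algorithm. Fix its ordering, and define the *core* $Z_K$ of a sampled cluster $K$ to be its set of anchored vertices.

**Corollary 5.** *The following hold for every network and every $0<\lambda\le1$.*

*(a) Every core is $\lambda$-tight, and each vertex lies in the core of its cluster with probability at least $c(\lambda)$.*

*(b) Let $v$ be a uniformly random vertex, and let $u$ be a uniformly random member of $K_v$, possibly $v$ itself. Then $E[\tau(u,v)]\ge c(1/2)^2/2$, a positive absolute constant.*

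*(c) If $U\subseteq V$ meets $k$ components in expectation, then there is a fixed set of at most $k/c(\lambda)$ centers in $U$ such that every vertex of $U$ has trust above $1-\lambda$ in some center.*

*Proof.* Of two anchored vertices in one cluster, the later is not $\lambda$-far from the earlier. With Theorem 1, this proves (a).

For (b), take $\lambda=1/2$. Given the sample, the mean of $\tau(u,v)$ is at least
$$\frac1{2n}\sum_K\frac{|Z_K|^2}{|K|}\ \ge\ \frac12\Big(\frac1n\sum_K|Z_K|\Big)^2$$
by Cauchy–Schwarz. Now apply Jensen's inequality and (a).

For (c), let the centers be a maximal set $N\subseteq U$ of pairwise $\lambda$-far vertices. Maximality gives the trust condition. Each component contains at most one anchored center, so $c(\lambda)|N|\le k$. $\blacksquare$

The quantity in (b) is also the expected fraction of a random vertex's cluster that stays with it in an independent sample.

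In (a) and (c), no value larger than $\lambda$ can replace $c(\lambda)$, however the cores or centers are chosen. On a path whose edges are absent with probability $\lambda$, all pairs are $\lambda$-far, and the expected number of components is $1+\lambda(n-1)$.

We next return to the objective of [2]. The cost of a clustering $X$ against a sampled clustering $Y$ is
$$D_X(Y)=\sum_{K\in Y}\ \min_{Z\in X\cup\{\emptyset\}}|K\,\triangle\,Z| .$$
That paper calls the size of a component minus its cost its *benefit*. The expected total benefit of $X$ is therefore
$$b(X)=n-E[D_X(Y)]=E\sum_{K\in Y}\ \max_{Z\in X\cup\{\emptyset\}}\big(2|K\cap Z|-|Z|\big).$$

**Theorem 6.** *Every network on $n$ vertices has a clustering $X$ with $b(X)\ge n^{1-O(1/\log\log n)}$, where the implied constant is absolute. There are arbitrarily large tree networks on which every clustering has $b(X)=O(n\log\log n/\log n)$.*

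*Proof.* For the lower bound, we find a range of sizes in which many vertices have their unusually small components. We then use the cores of one sample as clusters.

Let $n$ be large. Put $J=\lfloor\frac12\log_3\ln n\rfloor$, $R=n^{1/(J-3)}$ and $\eta_j=\exp(-3^j)$. Let $\ell_v(j)$ be the least integer $\ell$ with $\Pr[|K_v|\le\ell]\ge\eta_j$. Since $n\ge\ell_v(3)\ge\dots\ge\ell_v(J)\ge1$, each $v$ has an index $3\le j<J$ with $\ell_v(j)\le R\,\ell_v(j+1)$.

Group the vertices by one such index and by the power of two $L$ with $L\le\ell_v(j+1)<2L$. Some group $U$ has $|U|\ge n/(J(1+\log_2n))$. Write $\eta=\eta_j$ for its index, so that $\eta_{j+1}=\eta^3$. For every $v\in U$,
$$\Pr[|K_v|<L]\le\eta^3,\qquad\Pr[|K_v|\le2RL]\ge\eta.\tag{8}$$

Apply Theorem 1 with $\lambda=\eta/8$. Since $\eta\le e^{-27}$, we have $c(\lambda)\ge2\eta^3$. By (8), in some outcome at least $\eta^3|U|$ vertices of $U$ are anchored and lie in components of size at least $L$. Fix such an outcome and group these vertices by component. This gives at most $n/L$ disjoint nonempty $\lambda$-tight sets $Z_i\subseteq U$. By Cauchy–Schwarz,
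$$\sum_i|Z_i|^2\ge\eta^6|U|^2L/n .$$
Let $X$ consist of the sets $Z_i$, with all other vertices as singletons.

In a fresh sample, say that $Z_i$ is *caught* if a component of size at most $2RL$ contains at least three quarters of it. Fix $z\in Z_i$. Tightness gives $E|Z_i\setminus K_z|\le\lambda|Z_i|$. By Markov's inequality, $K_z$ misses more than a quarter of $Z_i$ with probability at most $4\lambda=\eta/2$. So by (8), $Z_i$ is caught with probability at least $\eta/2$.

The sets caught by one component have total size at most $8RL/3$. Its benefit is at least half the size of the largest of them. This is at least $\frac3{16RL}\sum|Z_i|^2$, where the sum runs over the sets it catches. Therefore
$$b(X)\ \ge\ \frac{3\eta}{32RL}\sum_i|Z_i|^2\ \ge\ \frac{3\eta^7|U|^2}{32Rn}.$$
The lower bound follows, since $\eta\ge e^{-\sqrt{\ln n}}$ and $R=n^{O(1/\log\log n)}$.

For the upper bound, take the complete binary tree of height $H$, with its leaves at height 0. Let the edge from a vertex of height $j<H$ to its parent be absent with probability $1/(H+1-j)$. For a vertex of height $i$, the height of the top of its component is then uniform on $\{i,\dots,H\}$.

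Fix $X$. Suppose a component $K$ with top at height $j$ gets positive benefit from $Z\in X$. That benefit is at most $|K\cap Z|$, and $|Z|<2|K|<2^{j+2}$. At most $2^{H-j}$ components have their top at height $j$. So the cases with $|Z|\le2^j/H^2$ contribute $O(n/H)$ in total.

In the remaining cases, $|Z|$ confines $j$ to $O(\log H)$ values. A vertex of height $i$ belongs to only one $Z$, so it is counted with probability $O(\log H/(H+1-i))$. Summing over the $2^{H-i}$ vertices of each height gives $O(n\log H/H)$. $\blacksquare$

The guarantees of this section fail for a general black box. Let $r$ be a prime, $V=\mathbb F_r^2$ and $n=r^2$. Choose one of the $r+1$ directions uniformly, and output the $r$ lines in that direction. Every cluster has size $\sqrt n$, but any two points are together with probability only $1/(r+1)$. For $\lambda\le1/2$, cores can cover only $\sqrt n$ points, and all $n$ points are needed as centers. The mean trust in (b) is below $2/\sqrt n$.

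The benefit is small as well. Singleton clusters contribute at most $r$. If $|Z|\ge2$, then a line containing more than half of $Z$ contains more than a quarter of its pairs, so there are at most three such lines. Each is output with probability $1/(r+1)$ and gains at most $|Z|$. Hence every clustering has $b(X)\le r+3n/(r+1)<4\sqrt n$.

## 5 Conclusion

We have shown that, when edges are independent, one pass clustering has a guarantee that no black box argument can give. Its clusters contain cores of high mutual trust that cover a constant fraction of the network in expectation. The expected number of clusters also bounds, up to a constant factor, the number of trusted centers that the network needs.

The constants are small, with $c(1/2)$ just above $10^{-3}$, so these results concern worst-case structure and do not predict accuracy on real data. Three gaps remain. The logarithm in Theorem 1 may be removable, although the one in Theorem 2 is not. The worst-case fraction covered by cores lies between $c(\lambda)$ and $\lambda$. The worst-case optimal benefit lies between $n^{1-O(1/\log\log n)}$ and $O(n\log\log n/\log n)$.
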